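# The Price of Mean Square Continuity in Debiased Machine Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiased machine learning turns a regression with root mean square error $r$, and a Riesz representer with error $s$, into an estimate of a linear functional with error $n^{-1/2}+rs$. The general theorem of Chernozhukov, Newey, and Singh also asks that the functional be mean square continuous, with some constant $\bar Q$. We prove that no estimator can dispense with this condition, and we find the exact rates that replace it for average directional derivatives. With two or more treatments, the minimax error is $n^{-1/2}+rs+\min\{s,(\bar Q/n)^{1/2}r\}$. Without continuity it is $n^{-1/2}+s$, however accurate the regression. With one treatment, a Lipschitz regression, and no continuity, it is $n^{-1/2}+\min\{s,\ r^{2/3}s^{4/9}+r^{2/5}n^{-1/5}\}$, attained by a new estimator. These losses occur even though the influence function is bounded.

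## 1 Introduction

This paper asks whether good predictions are enough for inference on a functional of a regression. Suppose an analyst has learned a demand function and wants the marginal effect of a reform that raises the price for some households and lowers it for others, or of a reform that moves two prices at once. Learning theory controls the mean square error of the fitted demand function, but the effect depends on its derivative.

Chernozhukov, Newey, and Singh [1] bridge the two with mean square continuity. For a target $\theta_0=E\{m(W,\gamma_0)\}$, and a linear space $\Gamma$ containing the regression and its estimate, they require
$$
E\{m(W,\gamma)^2\}\le \bar Q\,[E\{\gamma(W)^2\}]^q\qquad(\gamma\in\Gamma). \tag{1}
$$
With root mean square errors $r$ for the regression and $s$ for the Riesz representer, their Theorem 5.1 gives an error of order $n^{-1/2}+rs+(\bar Q/n)^{1/2}r^q$. They observe that (1) is more than the existence of a representer requires. The asymptotic variance does not involve $\bar Q$ either. One might therefore hope to remove $\bar Q$ by smoothing, trimming, or refitting the regression.

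Conceptually, we show that this hope is false. The term involving $\bar Q$ is a lower bound for all estimators, up to the point where it is better to discard the regression. The obstruction is present even when the true regression is linear in the treatments and has bounded slopes.

Statistically, we determine the finite sample minimax rates for average directional derivatives when (1) is dropped. For a Lipschitz regression they are as follows.

| Policy | Minimax error | $r=s=n^{-1/4}$ | $r=n^{-1/2},\ s=n^{-1/4}$ |
|---|---|---|---|
| One treatment, moved one way | $n^{-1/2}+rs$ | $n^{-1/2}$ | $n^{-1/2}$ |
| One treatment, moved both ways | $n^{-1/2}+s\wedge(r^{2/3}s^{4/9}+r^{2/5}n^{-1/5})$ | $n^{-5/18}$ | $n^{-2/5}$ |
| Two or more treatments | $n^{-1/2}+s$ | $n^{-1/4}$ | $n^{-1/4}$ |

The first row is a benchmark that follows from known ideas. The other two rows, and the sharp dependence on $\bar Q$, are our contributions. The middle row requires both a new estimator and a new family of least favorable distributions.

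## 2 Related work

Average derivatives are classic semiparametric targets [2, 3], and they are the standard case in which (1) is delicate. The authors of [1] bound the derivative of the regression error by a reverse Poincaré inequality, which needs control of second derivatives. Lemma 16 of [4] records that (1) fails for derivatives on unrestricted function spaces. Failure of a sufficient condition, however, does not say what other estimators can achieve.

The closest positive result is due to Klyne and Shah [5]. For the ordinary average derivative, they avoid (1) by convolving an arbitrary fitted regression with a kernel. They obtain efficient inference under a Lipschitz score and a bound on the second derivative of the regression. Proposition 5.1 below is a version of their resmoothing idea. Our theorems show that neither resmoothing nor any other repair extends the product rate to general directions.

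Our minimax formulation is the structure agnostic one of Balakrishnan, Kennedy, and Wasserman [6]. The closest lower bounds are those of Jin and Syrgkanis [7], whose examples include a weighted average derivative. Their rates are $n^{-1/2}+rs$, with an additional $r^2$ for certain generalized regressions, and debiased machine learning attains them. Other work refines this theory for partially linear models [8, 9, 10]. To our knowledge, no earlier lower bound involves the continuity constant, or shows that its absence destroys the product rate.

We use the familiar device of mixing over many covariate cells [6, 11, 12]. What is new is the family of distributions placed inside the cells.

## 3 Framework and examples

We observe $n$ independent copies of $(Y,W)$, where $W=(V,D,X)$. The outcome $Y$ lies in $[-1,1]$, the treatment $D$ in $\mathbb R^k$, and the direction $V$ in the unit ball of $\mathbb R^k$. The covariate $X$ lies in $[0,1]$. We assume no smoothness in $X$, so it can encode covariates of any dimension. Define
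$$
\gamma_0(d,x)=E(Y\mid D=d,X=x),\qquad m(W,\gamma)=V\cdot\nabla_d\gamma(D,X),\qquad \theta_0=E\{m(W,\gamma_0)\}.
$$
Thus $\theta_0$ is the average marginal effect of moving each unit's treatment in its observed direction $V$. In all our lower bounds, $Y$ and $V$ are independent given $(D,X)$, so $\gamma_0$ is also $E(Y\mid W)$.

**Example 3.1 (Demand elasticity).** $D$ is log price and $V=1$. More generally, we say that the policy moves one way if $k=1$ and $E(V\mid D,X)\ge1/2$.

**Example 3.2 (Reform with winners and losers).** $D$ is log price and $V\in[-1,1]$ is the change that a proposed reform assigns to the household.

**Example 3.3 (Reform of several prices).** $D$ is a vector of $k\ge2$ log prices and $V$ is the vector of proposed changes.

Write $\|\cdot\|_p$ for the $L_p$ norm under the law of the data, and $E_n$ for the sample average. Fix $p\in[2,\infty]$ and let $a=p/(p-1)$, with $a=1$ when $p=\infty$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

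**Assumption 3.1 (Regularity).**

1. $D$ has a conditional density $f(d\mid x)$. The regression $\gamma_0$ takes values in $[-1,1]$, is locally Lipschitz in $d$, and satisfies $\|\nabla_d\gamma_0\|_p\le1$.
2. The flux $J(d,x)=f(d\mid x)E(V\mid D=d,X=x)$ satisfies $\operatorname{div}_dJ=-\alpha_0f$ for some function with $|\alpha_0|\le1$. The equation holds in the sense of distributions on $\mathbb R^k$, for almost every $x$.

When $V=1$, $\alpha_0$ is the usual score $-\partial_d\log f(d\mid x)$.

**Lemma 3.1 (Riesz representation).** *Under Assumption 3.1, $E\{m(W,\gamma)\}=E(\alpha_0\gamma)$ for every bounded $\gamma$ that is locally Lipschitz in $d$ and has $E|m(W,\gamma)|<\infty$.*

The oracle moment function $\psi_0=m(W,\gamma_0)+\alpha_0(Y-\gamma_0)-\theta_0$ satisfies $\|\psi_0\|_p\le4$. In particular, when $p=\infty$ the noise, the representer, and $\psi_0$ are all bounded.

As in [6, 7], we condition on the training sample. The black boxes $\hat\gamma$ and $\hat\alpha$ are then fixed Borel functions of $(d,x)$, with values in $[-1,1]$.

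**Definition 3.1 (Minimax error).** For $r,s\in(0,1]$, let $\mathcal P(\hat\gamma,\hat\alpha)$ be the set of laws satisfying Assumption 3.1 and
$$
\|\hat\gamma-\gamma_0\|_2\le r,\qquad \|\hat\alpha-\alpha_0\|_2\le s.
$$
Define
$$
\mathfrak M_k=\sup_{\hat\gamma,\hat\alpha}\ \inf_{\hat\theta}\ \sup_{P\in\mathcal P(\hat\gamma,\hat\alpha)}E_P|\hat\theta-\theta_0|.
$$
Define $\mathfrak M_+$ in the same way, keeping only laws under which the policy moves one way. Define $\mathfrak M_k(\bar Q)$ by taking the outer supremum also over linear spaces $\Gamma\ni\hat\gamma$ of functions locally Lipschitz in $d$, and keeping only laws for which $\gamma_0\in\Gamma$ and (1) holds with $q=1$.

The infimum is over all estimators. They may know $(\hat\gamma,\hat\alpha,r,s,p,\Gamma,\bar Q)$, and they may modify the black boxes or retrain from scratch. The outer supremum reflects that a theorem about arbitrary learners must cover every pair of black boxes.

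## 4 Algorithm

Two estimators are standard: the weighting estimator and the debiased estimator,
$$
\hat\theta_{\rm w}=E_n(\hat\alpha Y),\qquad \hat\theta_{\rm db}(\gamma)=E_n\{m(W,\gamma)+\hat\alpha(Y-\gamma)\}. \tag{2}
$$
They suffice for Examples 3.1 and 3.3. For Example 3.2 we construct a third.

Let $k=1$ and suppress $x$. Take a weight $\varphi(d,y)\in[0,1]$ that depends on both the treatment $d$ and the level $y$ of the regression. Let $N$ be its primitive in $y$. Applying Lemma 3.1 to $d\mapsto N\{d,\gamma_0(d)\}$ gives
$$
\theta_0=E\{V(1-\varphi)\gamma_0'\}+E(\alpha_0N)-E(V\partial_dN), \tag{3}
$$
where $\varphi$, $N$, and $\partial_dN$ are evaluated at $\{D,\gamma_0(D)\}$. We drop the first term and estimate the other two. This works if $\varphi=1$ along most of the graph of $\gamma_0$, if $N$ is small, and if $\partial_dN$ rarely changes when $\hat\gamma$ replaces $\gamma_0$. We obtain the last property by freezing the weight at every level that is currently near $\hat\gamma$.

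**Algorithm 4.1 (Debiasing with level trimming).** Set $\varepsilon=\varepsilon_1\vee\varepsilon_2\vee\varepsilon_3$, where
$$
\varepsilon_1=(rs^{2/3})^{2/(2+a)},\qquad \varepsilon_2=(rn^{-1/2})^{2/(2+3a)},\qquad \varepsilon_3=n^{-1/(2a)}. \tag{4}
$$
If $\varepsilon>s$, return $\hat\theta_{\rm w}$. Otherwise set
$$
h=\varepsilon^a,\qquad b=\varepsilon\vee rh^{-1/2},\qquad B=(b^3/\varepsilon)^{1/2},\qquad H=hB/b,
$$
and carry out steps 1 to 3 separately for each value of $x$.

1. For each integer $j$, let $\bar\gamma_j$ be the Lebesgue average of $\hat\gamma$ over $I_j=[jh,(j+1)h]$.
2. Give each level $y$ the clock $\tau_y(d)=\int_0^d1\{|\hat\gamma(t)-y|>2B\}\,dt$.
3. With an empty supremum read as zero, define
$$
\varphi^\circ(d,y)=\sup_{j:\,|y-\bar\gamma_j|\le3b}\Big\{1-H^{-1}\min_{t\in I_j}|\tau_y(d)-\tau_y(t)|\Big\}_+,
$$
$$
\varphi(d,y)=\frac1{2b}\int_{y-b}^{y+b}\varphi^\circ(d,z)\,dz,\qquad N(d,y)=\int_{-\infty}^y\varphi(d,z)\,dz.
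$$
4. Return $\hat\theta=E_n[\hat\alpha\{N+\varphi\,(Y-\hat\gamma)\}-V\partial_dN]$, with $\varphi$, $N$, and the partial derivative $\partial_dN$ evaluated at $\{D,\hat\gamma(D)\}$.

The algorithm never differentiates $\hat\gamma$, which may be discontinuous.

## 5 Limits of inference

All results hold for every $n\ge1$, $r,s\in(0,1]$, and $p\in[2,\infty]$.

**Theorem 5.1 (Price of mean square continuity).** *For $k\ge2$ and $\bar Q\ge1$,*
$$
\mathfrak M_k(\bar Q)\asymp n^{-1/2}+rs+\min\{s,\ (\bar Q/n)^{1/2}r\},\qquad \mathfrak M_k\asymp n^{-1/2}+s.
$$

So the error bound of [1] can be improved in only one way, which is to switch to the weighting estimator. Without continuity, a regression with error $r=e^{-n}$ is no more useful than no regression at all.

The difficulty is collinearity. In the least favorable laws, the treatments lie near a line that depends on the covariate, and on average the policy moves them along that line. The black box predicts well near the line but has a large slope across it. The sample does not reveal the line, so the spurious slope cannot be removed.

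With one treatment there is no transverse direction, and the regression retains some value.

**Theorem 5.2 (One treatment).** *Algorithm 4.1 attains the minimax error, which is*
$$
\mathfrak M_1\asymp n^{-1/2}+\min\Big\{s,\ (rs^{2/3})^{2/(2+a)}+(rn^{-1/2})^{2/(2+3a)}+n^{-1/(2a)}\Big\}.
$$
*In particular,*
$$
\mathfrak M_1\asymp
\begin{cases}
n^{-1/2}+\min\{s,\ r^{2/3}s^{4/9}+r^{2/5}n^{-1/5}\}, & p=\infty,\\[2pt]
n^{-1/2}+\min\{s,\ r^{1/2}s^{1/3}+r^{1/4}n^{-1/8}+n^{-1/4}\}, & p=2.
\end{cases}
$$

The term $(rs^{2/3})^{2/(2+a)}$ takes the place of the product $rs$. It is a bias that the worst black boxes impose at every sample size. The loss disappears when the mean direction stays away from zero.

**Proposition 5.1 (Policy that moves one way).** $\mathfrak M_+\asymp n^{-1/2}+rs$.

We close with the consequences for inference.

**Corollary 5.1 (Confidence intervals).** *In each setting, the minimax expected length of a confidence interval with uniform 95% coverage has the same order as the minimax error. Let $r$, $s$, and $\bar Q$ depend on $n$. That order is $n^{-1/2}$ if and only if the following quantity is bounded:*

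1. *$n^{1/2}rs$, for a policy that moves one way;*
2. *$n^{1/2}s\wedge n^{3/4}r$, for one treatment and $p=\infty$;*
3. *$n^{1/2}s$, for one treatment and $p<\infty$, or for several treatments without continuity;*
4. *$n^{1/2}rs+(n^{1/2}s\wedge\bar Q^{1/2}r)$, for several treatments with continuity.*

For $q=1$, Corollary 5.1 of [1] assumes $\bar Q^{1/2}r\to0$. By part 4, boundedness of this quantity is necessary wherever the representer is learned more slowly than the parametric rate.

## A Discussion

**Other exponents in (1).** The proofs in [1] apply (1) to the error $\hat\gamma-\gamma_0$. This is the useful reading when $q\ne1$, because on a whole linear space rescaling would force $m=0$. Suppose we assume only that $\hat\gamma$ is locally Lipschitz and that $\|m(W,\hat\gamma-\gamma_0)\|_2\le\eta$, for some $\eta\ge r$ such as $\bar Q^{1/2}r^q$ with $q\le1$. Then Theorem 5.1 holds with $\eta$ in place of $\bar Q^{1/2}r$. The upper bound uses nothing more, and the lower bound is the one for continuity constant $\eta^2/r^2$.

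**Scope.** The lower bounds concern least favorable black boxes, and a particular learner may do better. They use conditional densities that are not bounded away from zero, which neither [1] nor Assumption 3.1 excludes. The upper bounds take $r$, $s$, and $p$ as known, and they are rate statements rather than Gaussian approximations. We do not determine the dependence on a finite $\bar Q$ when $k=1$.

## B Proof of main results

### B.1 Standard estimators

By Lemma 3.1, the bias of $\hat\theta_{\rm w}$ is $E\{(\hat\alpha-\alpha_0)\gamma_0\}$. For $\gamma$ as in that lemma with $|\gamma|\le1$, the bias of $\hat\theta_{\rm db}(\gamma)$ is $E\{(\hat\alpha-\alpha_0)(\gamma_0-\gamma)\}$. Adding standard deviations,
$$
E|\hat\theta_{\rm w}-\theta_0|\le s+n^{-1/2},\qquad
E|\hat\theta_{\rm db}(\gamma)-\theta_0|\le s\|\gamma-\gamma_0\|_2+\frac{\|m(W,\gamma)\|_2+2}{n^{1/2}}. \tag{5}
$$
Under (1) with $q=1$, we have $\|m(W,\hat\gamma)\|_2\le1+\bar Q^{1/2}r$. This proves the upper bounds in Theorem 5.1.

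Now suppose the policy moves one way, and suppress $x$. Then $f/2\le J\le f$ and $|J'|\le f\le2J$. By Gronwall's inequality, $f(d)\le2e^2f(d+t)$ almost everywhere, for each $|t|\le1$. Shifting a function by $t$ therefore increases its $L_2$ norm by at most a constant factor. Apply this to $\hat\gamma-\gamma_0$ and to $\gamma_0'$ to get
$$
\|\hat\gamma(D+t)-\gamma_0(D)\|_2\lesssim r\qquad(0\le t\le r).
$$
The function $\tilde\gamma(d)=r^{-1}\int_0^r\hat\gamma(d+t)\,dt$ has derivative $\{\hat\gamma(d+r)-\hat\gamma(d)\}/r$. Hence $\|\tilde\gamma-\gamma_0\|_2\lesssim r$ and $\|\tilde\gamma'\|_2\lesssim1$. By (5), $\hat\theta_{\rm db}(\tilde\gamma)$ attains the upper bound in Proposition 5.1.

### B.2 Level trimming

We prove the upper bound in Theorem 5.2. By (5) we may assume $\varepsilon\le s$. The tuning parameters then satisfy
$$
h\le\varepsilon\le b\le B\le\varepsilon/s\le1,\qquad H\ge h,\qquad r^2\le b^2h,\qquad b/h\le\varepsilon n^{1/2}. \tag{6}
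$$
Indeed, $\varepsilon\ge\varepsilon_1$ gives $b\le\varepsilon s^{-2/3}$ and hence $B\le\varepsilon/s$. The last inequality follows from $\varepsilon\ge\varepsilon_2\vee\varepsilon_3$. The others are immediate.

**Lemma B.1 (Properties of the weight).** *For each $x$, the following hold.*

1. *$0\le\varphi\le1$, and $\varphi(d,y)=1$ if $d\in I_j$ and $|y-\bar\gamma_j|\le2b$.*
2. *$\varphi$ is Lipschitz in $y$ with constant $1/(2b)$, and $0\le N\le52B$.*
3. *For almost every $d$, the derivative $\partial_dN(d,y)$ exists for all $y$, is at most $52b/h$ in absolute value, and is constant on $\{y:|y-\hat\gamma(d)|\le B\}$.*
4. *If $\gamma$ is locally Lipschitz, then so is $d\mapsto N\{d,\gamma(d)\}$, with derivative $\partial_dN+\varphi\gamma'$ almost everywhere.*

Part 4 justifies (3). Write $u=\hat\gamma-\gamma_0$. A subscript $0$ denotes evaluation at $\{D,\gamma_0(D)\}$, and a hat denotes evaluation at $\{D,\hat\gamma(D)\}$. By (3), $E(\hat\theta)-\theta_0=T_1+T_2+T_3+T_4$, where
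$$
\begin{aligned}
T_1&=-E\{V(1-\varphi_0)\gamma_0'\}, & T_2&=E[V\{(\partial_dN)_0-\widehat{\partial_dN}\}],\\
T_3&=E\{(\hat\alpha-\alpha_0)N_0\}, & T_4&=E\{\hat\alpha(\hat N-\hat\varphi u-N_0)\}.
\end{aligned}
$$

1. *Trimmed flux.* Fix $x$. The flux has an absolutely continuous version, with $|J|\le f$ and $|J'|\le f$ almost everywhere. Put $J_j=\min_{I_j}|J|$, so that
$$
\int_{I_j}|J|\le h\Big(J_j+\int_{I_j}f\Big). \tag{7}
$$
Call $I_j$ bad if $\int_{I_j}|u|>bh$ or $\int_{I_j}|\gamma_0'|>b$. On any other cell $|\gamma_0-\bar\gamma_j|\le2b$, so $\varphi_0=1$.

   In the first bad case, $\int_{I_j}u^2>b^2h\ge r^2$, so $J_j\le r^{-2}\int_{I_j}fu^2$.

   In the second case with $p<\infty$, Hölder's inequality and $h^{p-1}=\varepsilon^p\le b^p$ give $\int_{I_j}|\gamma_0'|^p>1$, so $J_j\le\int_{I_j}f|\gamma_0'|^p$. With $p=\infty$, the second case forces $J_j=0$ for almost every $x$. Otherwise $f>0$ almost everywhere on $I_j$, and then $\int_{I_j}|\gamma_0'|\le h\le b$.

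   Summing (7) over bad cells and averaging over $X$ gives $E\int_{\rm bad}|J|\le3h$. By Hölder's inequality,
$$
|T_1|\le E\int_{\rm bad}|J||\gamma_0'|\le\|\gamma_0'\|_p(3h)^{1/a}\le3\varepsilon.
$$

2. *Substitution.* By Lemma B.1(3), the integrand in $T_2$ vanishes unless $|u|>B$. Hence
$$
|T_2|\le\frac{104b}{h}\cdot\frac{r^2}{B^2}\le\frac{104b^3}{B^2}=104\varepsilon.
$$

3. *Remaining bias.* By Lemma B.1(2), $|T_3|\le52sB\le52\varepsilon$. Since $\partial_yN=\varphi$, Taylor's theorem gives $|T_4|\le r^2/(4b)\le bh\le\varepsilon$.

4. *Variance.* Each summand of $\hat\theta$ is at most $52B+2+52b/h\le106b/h$ in absolute value. By (6), the standard deviation of $\hat\theta$ is at most $106\varepsilon$.

Therefore $E|\hat\theta-\theta_0|\lesssim\varepsilon$. ∎

### B.3 Hidden labels and the baseline lower bound

The next lemma reduces a lower bound to matching the marginal law of $(Y,V,D)$. We describe laws through a finite *label*, with the understanding that $X$ is uniform and that $[0,1]$ is cut into one interval per label. In all the constructions, $Y\in\{-1,1\}$ has mean $\gamma_0$ and is independent of $V$ given $(D,X)$.

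**Lemma B.2 (Hidden labels).** *Suppose $\hat\gamma$ and $\hat\alpha$ do not depend on $x$. Let $P_+$ and $P_-$ belong to the model, with $X$ uniform and with targets that differ by $\delta$. Suppose their marginal laws of $(Y,V,D)$ satisfy $\chi^2(\bar P_+,\bar P_-)\le1/(4n)$.*

*Then every estimator has error at least $\delta/2$ with probability at least $1/4$ under some law in the model. Every interval with uniform 95% coverage has length at least $\delta$ with probability at least $1/4$ under some law in the model.*

*The model may include (1), provided that $\Gamma$ is defined by requiring each section $\gamma(\cdot,x)$ to lie in a fixed linear space, and that (1) holds conditionally on $X$ under $P_\pm$.*

**Proposition B.1 (Baseline).** *Every minimax error in Definition 3.1, with $\bar Q\ge1$, is $\gtrsim n^{-1/2}+rs$.*

*Proof.* Take $k=1$ and $V=1$. For larger $k$, here and below, append independent uniform treatments that the policy does not move and on which no function depends.

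Let $g(d)=\tanh(d/4)$ and $f_0=g'/2$. Under $f_0$, the variable $g(D)$ is uniform on $[-1,1]$. Moreover $g'=(1-g^2)/4$, $\int f_0g'=1/6$, and $-f_0'/f_0=g/2$. Set $\hat\alpha=g/2$ and $\Gamma=\{c_0(x)+c_1(x)g(d)\}$. For any conditional density $f\ge f_0/2$,
$$
E(m^2\mid X)\le c_1^2/16\le c_1^2/6\le E(\gamma^2\mid X),
$$
so (1) holds with $\bar Q=1$.

1. *Product term.* Let $\hat\gamma=0$ and let the label $\nu$ be a uniform sign. Under $P_\pm$ take
$$
f=f_0(1+\nu sg/2),\qquad \gamma_0=\pm(r/2)(\nu-sg/2).
$$
Then $|\gamma_0|\le r$, $|\alpha_0-\hat\alpha|\le s/4$, and Assumption 3.1 holds. Since $\sum_\nu f\gamma_0=0$, the two marginal laws coincide. The targets are $\mp rs/24$, and Lemma B.2 applies.

2. *Parametric term.* Take $f=f_0$ and $\hat\gamma=\gamma_0=g(d)\operatorname{sign}(x-1/2)$. Let $X$ have density $1$ or $1+\delta\operatorname{sign}(x-1/2)$, with $\delta=n^{-1/2}/2$. The chi square divergence is $1/(4n)$ and the targets differ by $\delta/6$. The two point argument that ends the proof of Lemma B.2 applies directly. ∎

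### B.4 Two treatments

We prove the remaining lower bounds in Theorem 5.1. Let $\Lambda\ge1$, $\delta\in[0,s/2]$, and $\rho=1/\lceil1/r\rceil\in[r/2,r]$. Use the coordinates
$$
A_1=\Lambda D_1-D_2,\qquad A_2=\Lambda D_1+D_2.
$$
Differentiation in $A_j$ is differentiation along $e_j=(\Lambda^{-1},(-1)^j)/2$. All laws are supported on the parallelogram $\{|A_1|,|A_2|\le1\}$. Outside it, the regressions below are clipped to $[-1,1]$. Set
$$
\hat\gamma=(A_1+A_2)/16,\qquad\hat\alpha=0,
$$
and let $\Gamma$ consist of the locally Lipschitz functions whose sections are affine on the parallelogram.

1. *Construction.* Cut $[-1,1]$ into intervals of length $2\rho$. The label $(i,c,\nu)$ has independent uniform components: an index $i\in\{1,2\}$, an interval center $c$, and a sign $\nu$. Write $j=3-i$.

   Given the label, $A_j$ is uniform on $[-1,1]$. Independently, $A_i=c+\rho U$, where $U$ has density $(1+\nu u/2)/2$ on $[-1,1]$. Define
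$$
\gamma_0=\hat\gamma-\rho(U-2\nu)/8,\qquad \mu=\delta(1-A_1^2)(1-A_2^2)e_j.
$$
The direction $V$ equals $v\in\{(\pm1,0),(0,\pm1)\}$ with probability $1/4+v\cdot\mu/2$, so its conditional mean is $\mu$.

2. *Constraints.* Given the label, $\gamma_0$ equals $(-1)^jD_2/8$ plus a constant. On the support, $|\gamma_0|\le1/2$ and $|\hat\gamma-\gamma_0|\le3\rho/8\le r$. The density is constant in $A_j$ on $[-1,1]$, and $\mu$ vanishes at $A_j=\pm1$. Hence $\operatorname{div}(f\mu)=-\alpha_0f$ with
$$
\alpha_0=2\delta A_j(1-A_i^2),\qquad|\alpha_0|\le s.
$$

3. *Continuity.* Let $\gamma=c_0+c_1A_1+c_2A_2$. Since $\operatorname{var}(U\mid\nu)=11/36$,
$$
E(m^2\mid X)=\frac{\Lambda^2(c_1+c_2)^2+(c_2-c_1)^2}{2}\le\Lambda^2(c_1^2+c_2^2),\qquad
E(\gamma^2\mid X)\ge\frac{\rho^2}{4}(c_1^2+c_2^2).
$$
So (1) holds conditionally on $X$, with constant $16\Lambda^2/r^2$.

4. *Marginal law.* Given only $i$, the pair $(A_1,A_2)$ is uniform on the square. Hence $i$ is independent of $D$, and $\theta_0=\delta(2/3)^2/16=\delta/36$.

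   The law of $V$ depends only on $(D,i)$, and $E(\nu\mid D,i)=U/2$. Therefore $E(Y\mid V,D,i)=\hat\gamma(D)$ for every $\delta$. Averaging over $i$ cancels the second component of $\mu$ and leaves a first component of size at most $\delta/(2\Lambda)$. Thus the chi square divergence of the marginal law from the one with $\delta=0$ is at most $\delta^2/(2\Lambda^2)$.

5. *Choice of parameters.* Compare $\delta=0$ with $\delta=(s\wedge\Lambda n^{-1/2})/2$. Lemma B.2 gives a lower bound of order $s\wedge\Lambda n^{-1/2}$.

   For $\mathfrak M_k$, take $\Lambda=n^{1/2}$. For $\mathfrak M_k(\bar Q)$, take $\Lambda=\bar Q^{1/2}r/4$ if this is at least one. If it is not, then $(\bar Q/n)^{1/2}r\le4n^{-1/2}$.

Together with Proposition B.1, this proves Theorem 5.1. ∎

### B.5 One treatment

We build least favorable laws from directed graphs in the $(d,y)$ plane. Each edge becomes a label, and the regression for that label follows the edge.

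**Definition B.1 (Network).** A network consists of a compact interval $I$ of length $\ell\in(0,1]$, a continuous function $g:I\to[0,1]$, and a finite directed graph. Each node $i$ has a position $(z_i,y_i)\in I\times[0,1]$, and different nodes may share a position. Each edge $e=(i\to j)$ has $z_i\ne z_j$, a weight $\pi_e>0$, and a color $\omega_e\in\{-1,1\}$.

A node is a *relay* if it meets exactly two edges, one entering and one leaving, with equal weights and opposite colors. Other nodes are *terminals*. Let $t_e$ be the number of terminal ends of $e$.

Let $I_e$ be the interval between $z_i$ and $z_j$, let $\gamma_e$ be the affine function through the two nodes, and let $\sigma_e=\operatorname{sign}(z_j-z_i)$. Define
$$
F_0=\sum_e\pi_e\sigma_e1_{I_e},\qquad F_1=\sum_e\pi_e\sigma_e\gamma_e1_{I_e},\qquad G=\sum_{e=(i\to j)}\pi_e(y_j-y_i).
$$

The functions $F_0$ and $F_1$ describe what the data can detect. The gain $G$ measures the separation of the targets.

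**Lemma B.3 (Realization).** *Suppose that for some $C\ge1$ a network satisfies*

- *(N1) $\sum_e\pi_e\le C$ and $\sum_et_e\pi_e\le Cs$;*
- *(N2) $\sum_e\pi_e|I_e||\gamma_e'|^p\le1$, or $\max_e|\gamma_e'|\le1$ if $p=\infty$;*
- *(N3) $\sum_e\pi_e\int_{I_e}(\gamma_e-g)^2\le Cr^2$;*
- *(N4) $\ell\int(F_0^2+F_1^2)\le C/n$.*

*Then there are black boxes and laws $P_\pm$ with $k=1$ that satisfy the hypotheses of Lemma B.2, and whose targets differ by $G/(32C)$.*

To finish Theorem 5.2, it suffices by Proposition B.1 to construct a network with an absolute constant $C$ and with gain
$$
\Delta=(s/4)\wedge(\varepsilon_1\vee\varepsilon_2\vee\varepsilon_3).
$$
Put $w=\Delta^a$ and $\beta=rw^{-1/2}$, so that $r^2=\beta^2w$.

1. *A ramp, when $\Delta\le\varepsilon_3$.* Let $I=[0,\ell]$ with $\ell=\Delta^{a-1}$. Use one edge of weight $\Delta$ from $(0,0)$ to $(\ell,1)$, and take $g=\gamma_e$. Then $G=\Delta$, and (N1) and (N3) are immediate. Condition (N2) holds because $\Delta\ell^{1-p}=1$, or $\ell=1$ if $p=\infty$. The left side of (N4) is at most $2\ell^2\Delta^2=2\Delta^{2a}\le2/n$.

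2. *The zigzag.* The other two cases share a construction. Suppose $\beta\ge\Delta$, and let $K$ be an integer with $1/s\le K\le1/(2\Delta)$. Put $T=K\Delta$ and
$$
y_j=j\Delta,\qquad z_j=w\{y_j/\beta+(-1)^j\}\qquad(j=0,\dots,K).
$$
Join node $j-1$ to node $j$ with weight $1/K$ and color $(-1)^j$. Let $I=[-w,\ w+Tw/\beta]$, and let $g(d)$ be $\beta d/w$ clipped to $[0,T]$. Then $\ell\le1$, because $w\le\Delta\le\beta\wedge(1/4)$ and $T\le1/2$.

   The gain is $\Delta$. All interior nodes are relays, so (N1) holds. Each edge has $|I_e|\in[w,3w]$ and rises by $\Delta$. This gives (N2), since $\Delta^pw^{1-p}=1$, or $w=\Delta$ if $p=\infty$. On each edge $|\gamma_e-g|\le\beta$, so the sum in (N3) is at most $3r^2$.

   Parametrize the path by its height, as $d=z(y)$ for $y\in[0,T]$. For an edge $i\to j$ of the path, almost everywhere in $d$,
$$
\sigma_e1_{I_e}=1(d>z_i)-1(d>z_j),
$$
$$
\sigma_e\gamma_e1_{I_e}=y_i1(d>z_i)-y_j1(d>z_j)+\int_{y_i}^{y_j}1\{d>z(y)\}\,dy.
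$$
Summing over edges,
$$
KF_0=1(d>z_0)-1(d>z_K),\qquad KF_1=\int_0^T1\{d>z(y)\}\,dy-T\,1(d>z_K). \tag{8}
$$
We also record that
$$
\ell/K=2w/K+w\Delta/\beta. \tag{9}
$$

3. *A zigzag with a return path, when $\Delta\le\varepsilon_1$.* The condition says $\Delta\le\beta s^{2/3}$, so $\beta\ge\Delta$. Take $K=\lceil1/s\rceil$, which satisfies $K\le2/s\le1/(2\Delta)$.

   Cut $[0,T]$ into $M$ equal parts. In part $l$, choose a height whose image $\zeta_l$ under $z(\cdot)$ differs from $z_0$ and $z_K$. For each $l$, add the two horizontal edges
$$
(z_K,T)\to(\zeta_l,T),\qquad(\zeta_l,0)\to(z_0,0).
$$
Each has weight $1/(KM)$, either color, and two new terminal nodes.

   The gain and (N2) are unchanged. In (N1), the two sums are now at most $3$ and $6s$. By (9), the sum in (N3) grows by at most
$$
\frac{2\ell T^2}{K}=4wK\Delta^2+\frac{2wK^2\Delta^3}{\beta}\le\frac{8w\Delta^2}{s}+\frac{8w\Delta^3}{s^2\beta}\le16w\beta^2=16r^2.
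$$
By (8), we now have $F_0=0$ and
$$
KF_1=\int_0^T1\{d>z(y)\}\,dy-\frac TM\sum_{l=1}^M1(d>\zeta_l).
$$
This is the error of a Riemann sum for a step function, so it tends to zero boundedly as $M\to\infty$. Hence (N4) holds for large $M$.

4. *A zigzag alone, when $\varepsilon_1\vee\varepsilon_3<\Delta\le\varepsilon_2$.* From $\Delta>\varepsilon_1$ we get $\beta<\Delta s^{-2/3}\le1$. From $\varepsilon_3<\Delta\le\varepsilon_2$ we get $\beta\ge n^{1/2}w\Delta\ge\Delta$.

   Take $K=\lfloor1/(2\Delta)\rfloor$, which satisfies $K\ge1/(4\Delta)\ge1/s$. By (9),
$$
\ell/K\le8w\Delta+w\Delta/\beta\le9w\Delta/\beta\le9n^{-1/2}.
$$
By (8), $|F_0|$ and $|F_1|$ are at most $1/K$. So the left side of (N4) is at most $162/n$.

The three cases are exhaustive, which proves Theorem 5.2. ∎

### B.6 Proposition and corollary

Proposition 5.1 follows from Section B.1 and Proposition B.1.

For Corollary 5.1, Markov's inequality turns each upper bound into an interval of comparable length. Each lower bound applies to intervals by Lemma B.2. The four conditions are then read off the rates. When $p<\infty$, we have $n^{1/2}\varepsilon_3\to\infty$. When $p=\infty$, we have $n^{1/2}\varepsilon_3=1$, $n^{1/2}\varepsilon_2=(n^{3/4}r)^{2/5}$, and $n^{1/2}\varepsilon_1\le(n^{3/4}r)^{2/3}$. ∎

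## C Proofs of lemmas

### C.1 Riesz representation

*Proof of Lemma 3.1.* Fix $x$. Since $J$ is integrable, mollification extends the identity $\int J\cdot\nabla\xi=\int\alpha_0f\xi$ from smooth test functions to Lipschitz $\xi$ with compact support. Take $\xi=\gamma\xi_R$, where $\xi_R\in[0,1]$ is a compactly supported cutoff that equals one on the ball of radius $R$ and has $|\nabla\xi_R|\le1/R$. The term $\int\gamma J\cdot\nabla\xi_R$ is $O(1/R)$ uniformly in $x$. Average over $X$ and let $R\to\infty$, using dominated convergence. ∎

### C.2 The trimming weight

*Proof of Lemma B.1.*

1. *Values.* We have $0\le\varphi^\circ\le1$, with $\varphi^\circ(d,y)=1$ if $d\in I_j$ and $|y-\bar\gamma_j|\le3b$. Averaging in $y$ gives part 1 and the Lipschitz bound in part 2.

2. *Support.* We claim that for every $d$,
$$
|\{y:\varphi^\circ(d,y)>0\}|\le52B. \tag{10}
$$
Each such $y$ has a cell $I_j$ with $|y-\bar\gamma_j|\le3b$, such that the clock $\tau_y$ advances by less than $H$ between $d$ and $I_j$.

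   At most $4H/h+2\le6H/h$ cells meet $[d-2H,d+2H]$. They account for levels of total measure at most $36bH/h=36B$.

   If the cell lies to the right of this window, then $\{t\in[d,d+2H]:|\hat\gamma(t)-y|\le2B\}$ has length greater than $H$. By Fubini's theorem, the integral of that length over all $y$ is $8BH$. So these levels have measure at most $8B$, and the same holds on the left. This proves (10), and hence $0\le N\le52B$.

3. *Derivative in the treatment.* By construction,
$$
|\varphi^\circ(d,y)-\varphi^\circ(d',y)|\le H^{-1}|\tau_y(d)-\tau_y(d')|.
$$
A nonnegative function has derivative zero wherever it vanishes and is differentiable. So for each $y$ and almost every $d$,
$$
|\partial_d\varphi^\circ(d,y)|\le H^{-1}\,1\{|\hat\gamma(d)-y|>2B\}\,1\{\varphi^\circ(d,y)>0\}.
$$
Redefine $\partial_d\varphi^\circ$ as zero wherever it does not exist or violates this bound. Let $\dot N$ be obtained from $\partial_d\varphi^\circ$ by the same two integrations that produce $N$ from $\varphi^\circ$.

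   By (10), $|\dot N|\le52B/H=52b/h$. The function $\dot N$ is Lipschitz in $y$ with constant $1/H$. It is constant on $|y-\hat\gamma(d)|\le B$, because $B+b\le2B$. By Fubini's theorem, $N(d',y)-N(d,y)=\int_d^{d'}\dot N(t,y)\,dt$.

   Almost every $d$ is a Lebesgue point of $\dot N(\cdot,y)$ for all rational $y$, and hence for all $y$ by the Lipschitz bound. At such $d$ we have $\partial_dN=\dot N$, which proves part 3.

4. *Chain rule.* Both $N$ and $\varphi$ are jointly Lipschitz. Write the increment of $N\{d,\gamma(d)\}$ over $[d,d+t]$ as
$$
\int_{\gamma(d)}^{\gamma(d+t)}\varphi(d+t,y)\,dy+\int_d^{d+t}\dot N\{t',\gamma(d)\}\,dt'.
$$
Where $\gamma$ is differentiable, the first term is $t\varphi\{d,\gamma(d)\}\gamma'(d)+o(t)$. At the points found in step 3, the second is $t\dot N\{d,\gamma(d)\}+o(t)$. This proves part 4. ∎

### C.3 Hidden labels

*Proof of Lemma B.2.* Let $M=4n^2$, and let $\xi_0,\dots,\xi_{M-1}$ be independent and uniform on $[0,1)$. Define
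$$
R_\xi(x)=Mx+\xi_{\lfloor Mx\rfloor}\pmod 1.
$$
Under $P_{\pm,\xi}$, let $X$ be uniform. Given $X=x$, draw $(Y,V,D)$ from its law under $P_\pm$ given $X=R_\xi(x)$.

The map $R_\xi$ preserves Lebesgue measure, and the black boxes do not depend on $x$. So $P_{\pm,\xi}$ belongs to the model and has the same target as $P_\pm$. A continuity inequality that holds conditionally on $X$ is also preserved.

Let $\Pi_\pm$ be the average of $P_{\pm,\xi}^n$ over $\xi$. With probability at least $7/8$, the integers $\lfloor MX_i\rfloor$ are distinct. Given any such covariates, the triples $(Y_i,V_i,D_i)$ have law $\bar P_\pm^n$ under $\Pi_\pm$. Therefore
$$
\operatorname{TV}(\Pi_+,\Pi_-)\le\frac18+\frac12\Big[\Big(1+\frac1{4n}\Big)^n-1\Big]^{1/2}<\frac12.
$$
The events that an estimate lies strictly within $\delta/2$ of each target are disjoint. So the two error probabilities sum to at least $1/2$, and one of them is at least $1/4$. An interval with uniform 95% coverage contains both targets with $\Pi_+$ probability at least $1-0.05-0.05-1/2>1/4$. A probability bound under a mixture holds under at least one of its components. ∎

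### C.4 Networks

*Proof of Lemma B.3.* Let $c=1/(16C)$. The construction has a width $\kappa$, and all limits are as $\kappa\to0$ with the network and $(n,r,s)$ fixed.

1. *Black boxes.* Give each node $i$ a closed interval $S_i\subset I$ of length $\kappa$, called its site, within distance $O(\kappa)$ of $z_i$. Choose the sites to be disjoint.

   Set $\hat\gamma=y_i/2$ on $S_i$, $\hat\gamma=g/2$ on the rest of $I$, and $\hat\gamma=0$ outside $I$. On the site of a relay, let $\hat\alpha$ be the color of the entering edge. Elsewhere let $\hat\alpha=0$.

2. *Edge labels.* For $e=(i\to j)$, let $\tilde I_e$ be the convex hull of $S_i\cup S_j$. Let $\lambda_e$ be the continuous trapezoid that is zero outside $\tilde I_e$, one between the two sites, and affine on each site. Let $\tilde\gamma_e$ be the continuous function that equals $y_i$ on $S_i$ and $y_j$ on $S_j$, is affine between them, and is constant beyond them.

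   Under $P_\omega$, for $\omega\in\{-1,1\}$, call $e$ active if $\omega_e=\omega$. The joint density of the label $e$ and the treatment is
$$
f_e=c\pi_e\Big(1_{\tilde I_e}+\kappa^{-1}\sum_{l\in\{i,j\}}v_{el}1_{S_l}\Big).
$$
Here $v_{el}=1/s$ if $l$ is a terminal. If $l$ is a relay, $v_{el}$ is one when $e$ is active and zero otherwise.

   Let $J_e=c\pi_e\omega\sigma_e\lambda_e$ if $e$ is active, and $J_e=0$ otherwise, so that $|J_e|\le f_e$. Given the label and $D$, let $Y$ and $V$ be independent signs with means $\gamma_0=\tilde\gamma_e/2$ and $J_e/f_e$.

3. *Background labels.* Each relay meets exactly one active edge, and its two edges have equal weights. So the total mass of the edge labels is the same under both laws. By (N1), it is at most $3cC<1/2$.

   Spread the remaining mass uniformly over $I$, and divide it into labels by cutting $I$ into intervals of length at most $\kappa$. On each of these labels, $V$ is an independent uniform sign, and $\gamma_0$ is constant and equal to $g/2$ at the midpoint. Thus $\alpha_0=0$ there.

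4. *Representer error.* For an active edge, $-J_e'$ equals $c\pi_e\omega/\kappa$ on the site of its head, the negative of this on the site of its tail, and zero elsewhere. At a relay end this gives $\alpha_0=\hat\alpha/(1+\kappa)$, whichever of the relay's two edges is active.

   At a terminal end, $|\alpha_0|\le s$ and $\hat\alpha=0$. By (N1), terminal ends carry probability at most $cC+o(1)$. Everywhere else $\alpha_0=0$, and $\hat\alpha\neq0$ there only with probability $O(\kappa)$. Hence $|\alpha_0|\le1$ and
$$
\|\hat\alpha-\alpha_0\|_2^2\le s^2/16+o(1).
$$

5. *Regression error.* On an edge's own two sites, $\gamma_0=\hat\gamma$ and $\gamma_0'=0$. Away from those sites, its density stays bounded. The background contributes $o(1)$ to the squared error, by continuity of $g$. So (N2) and (N3) give
$$
\|\gamma_0'\|_p\le\tfrac12+o(1),\qquad\|\hat\gamma-\gamma_0\|_2^2\le r^2/64+o(1).
$$
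Both laws therefore belong to $\mathcal P(\hat\gamma,\hat\alpha)$ for small $\kappa$.

6. *Targets.* Under $P_\omega$,
$$
\theta_0=\frac12\sum_e\int J_e\tilde\gamma_e'=\frac{c\omega}{2}\sum_{e=(i\to j):\ \omega_e=\omega}\pi_e(y_j-y_i).
$$
The two targets differ by $cG/2=G/(32C)$.

7. *Marginal laws.* The marginal density at $(y,v,d)$ is the sum over labels of $(f_e+vJ_e)(1+y\gamma_0)/4$, with $J=0$ on the background.

   The part not involving $J$ is the same under both laws. The only terms that change label are the masses on relay sites, and each has the same size and the same regression value under either label. The difference of the two densities is therefore
$$
\frac{cv}{4}\sum_e\pi_e\sigma_e\lambda_e\Big(1+\frac{y\tilde\gamma_e}{2}\Big)\ \longrightarrow\ \frac{cv}{4}\Big(F_0+\frac{yF_1}{2}\Big),
$$
boundedly and almost everywhere. The background makes both densities at least $1/(16\ell)$ on $I$. Summing over the four values of $(y,v)$ and using (N4),
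$$
\chi^2(\bar P_+,\bar P_-)\le4c^2\ell\int(F_0^2+F_1^2)+o(1)\le\frac1{64n}+o(1).
$$
For small $\kappa$ this is at most $1/(4n)$, as Lemma B.2 requires. ∎
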